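\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Function-Correcting Codes with Bounded Redundancy for Prescribed Preimage Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function-correcting code appends parity symbols to a message in $\F_q^k$ so that the value of a given function survives $t$ errors. Jagatti and Rajan bounded its redundancy from below in terms of the preimage sets of the function. In this paper, we ask how much redundancy the sizes of these sets can force. Fix $q$, $t$ and $\eps>0$, and let $k$ be sufficiently large. We show that every list of at most $2^{k/\ln^\eps k}$ preimage sizes is realised by a function with redundancy at most $\frac{2q}{q-1}t+O_q(\sqrt t)$, independently of $k$. This is optimal up to the $O_q(\sqrt t)$ term when no preimage set contains more than a $k^{-Ct}$ fraction of the messages, where $C$ depends only on $q$. The proof is non-constructive. Its main step shows that, at every fixed scale, $\Z^n$ with the $\ell_1$ metric has a colouring with uniformly bounded monochromatic clusters in which the number of colours does not depend on $n$. This answers a question of Dranishnikov and Sapir.
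\end{abstract}

\section{Introduction}
A receiver often needs only one attribute $f(x)$ of a message $x\in\F_q^k$. Function-correcting codes (FCCs), introduced by Lenz et al.~\cite{Lenz}, are systematic codes that protect this attribute against $t$ errors. There are two generic constructions. Protecting the whole message costs redundancy of order $\log k$ for fixed $q$ and $t$. Appending an encoding of $f(x)$ costs at least $\log_q m$ symbols if $f$ has $m$ values.

Bounds for general and linear functions were obtained in~\cite{Lenz,PR,LS}. Hamming-weight functions were studied in~\cite{Lenz,Ge}, locally bounded functions in~\cite{Local}, partitions of the message space in~\cite{Part}, and non-systematic encodings in~\cite{Sys}. Some of these functions have systematic FCCs whose redundancy does not grow with $k$. In every such example known to us, however, one preimage set contains at least a $k^{-O(1)}$ fraction of all messages. In the worst case, the function then reveals only $O(\log k)$ bits.

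Jagatti and Rajan~\cite{JR} recently proved a Plotkin-type bound in terms of the sizes and internal distances of the preimage sets, and applied it to many-to-one monomial mappings. Their bound never exceeds $\frac{q}{q-1}(2t+1)$, however small the preimage sets are. Since bijections need unbounded redundancy, one might expect a better argument to show the same for every function whose preimage sets are small compared with $q^k$.

In this paper, we show that no such argument exists, even for functions that reveal an almost linear number of bits about every message. The main contributions are the following.

\begin{itemize}
\item For fixed $q$, $t$ and $\eps>0$ and all large $k$, any $m\le 2^{k/\ln^\eps k}$ positive integers with sum $q^k$ are the preimage sizes of a function with redundancy at most $\frac{2q}{q-1}t+O_q(\sqrt t)$ (Theorem~\ref{thm:main}). A Plotkin-type converse matches this up to $O_q(\sqrt t)$ when all the sizes are at most $q^kk^{-Ct}$, where $C=C(q)$ (Theorem~\ref{thm:conv}).

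\item For every $\rho$ above an absolute constant and every $n$, the lattice $\Z^n$ can be coloured with $\rho^5$ colours so that monochromatic paths with steps of $\ell_1$-length at most $\rho$ have diameter bounded in terms of $n$ and $\rho$ (Theorem~\ref{thm:lattice}). Dranishnikov and Sapir~\cite[Question~3.9]{DS} asked whether the number of colours needed for steps of length $2$ is bounded in $n$. It is.

\item For fixed $q$, $t$ and $\delta>0$ and all large $k$, redundancy $O(\log\log k)$ can be attained for any list of at most $q^{(1-\delta)k}$ preimage sizes (Corollary~\ref{cor:loglog}).
\end{itemize}

The colourings are built in two stages. Section~\ref{sec:random} obtains polylogarithmically many colours. It uses random centres, as in low-diameter decompositions~\cite{LinialSaks,MPX} and correlated sampling~\cite{KT}, together with Beck's idea of showing that the points left over form small components~\cite{Beck}. Section~\ref{sec:bounded} removes the dependence on the dimension. Iterated colour reduction is familiar from distributed computing~\cite{CV}, but the step used here (Lemma~\ref{lem:step}) works differently: it takes a vote among many copies of one colouring.

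\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\ln^\eps k=(\ln k)^\eps$. Hamming distance and weight are denoted by $d_H$ and $w_H$. The \emph{density} of $A\subseteq\F_q^k$ is $|A|/q^k$. The least length of a $q$-ary code with $M$ words and minimum distance at least $d$ is $N_q(M,d)$. The lattice $\Z^n$ always carries the $\ell_1$ metric, and the \emph{width} of a subset of $\Z^n$ is its $\ell_\infty$-diameter. Scales such as $\rho$ are positive integers.

\section{Preliminaries}
The transmitter sends $(x,p(x))$, where $x\in\F_q^k$ is the message and $p(x)\in\F_q^r$ is its parity word. The channel alters at most $t\ge1$ of the $k+r$ symbols, and the receiver must output $f(x)$.

\subsection{Function-Correcting Codes}
\begin{definition}[\cite{Lenz}]
The encoding $x\mapsto(x,p(x))$ is an $(f,t)$-FCC if
\[
d_H(x,y)+d_H(p(x),p(y))\ge 2t+1
\]
whenever $f(x)\ne f(y)$. The least $r$ for which one exists is the optimal redundancy $r_f(k,t)$.
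\end{definition}

\begin{theorem}[\cite{JR}]
Let $f$ have preimage sizes $\ell_1,\dots,\ell_m$, and let $S$ be the sum of $d_H(x,y)$ over the ordered pairs with $f(x)=f(y)$. Then
\[
r_f(k,t)\ge\frac{(2t+1)\bigl(q^{2k}-\sum_g\ell_g^2\bigr)+S}{q^{2k-1}(q-1)}-k.
\]
\end{theorem}

As $S\le k(q-1)q^{2k-1}$, the right-hand side is at most $\frac{q}{q-1}(2t+1)$.

\subsection{Colourings and Clusters}
All our metric spaces are connected graphs with their graph distance $d$. A power $Y^T$ carries the sum of the distances in its factors.

\begin{definition}[\cite{DS}]
A set is \emph{$\rho$-connected} if any two of its points are joined by a sequence inside it with consecutive distances at most $\rho$. The \emph{$\rho$-clusters} of a set are its maximal $\rho$-connected subsets. The $\rho$-clusters of a colouring are those of its colour classes.
\end{definition}

\begin{example}
Colour $w\in\Z$ by the parity of $\lfloor w/\rho\rfloor$. The $\rho$-clusters are intervals of $\rho$ integers. Applying this to $w_H(x)$ with $\rho\ge2t$, and repeating the colour $2t$ times, gives the known FCC of redundancy $2t$ for the threshold function $\lfloor w_H(x)/\rho\rfloor$~\cite{Lenz,Local}.
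\end{example}

We use two simple facts throughout.
\begin{itemize}
\item[(F1)] A map that multiplies distances by at most $a$ takes $\rho$-connected sets to $a\rho$-connected sets.
\item[(F2)] Let $W$ be $\rho$-connected, with every point within distance $D$ of a set $P$, and let $\rho'\ge\rho+2D$. Then $W$ lies within distance $D$ of a single $\rho'$-cluster of $P$.
\end{itemize}
For (F2), choose a nearest point of $P$ for each point of $W$. The chosen points form a $(\rho+2D)$-connected set.

\section{Redundancy for Prescribed Preimage Sizes}
In this section we state the main result and reduce it to a colouring theorem.

\begin{theorem}\label{thm:main}
For every prime power $q$ there is a constant $C_q$ with the following property. Let $t\ge1$, $\eps>0$ and $k\ge k_0(q,t,\eps)$. Let $\ell_1,\dots,\ell_m$ be positive integers with sum $q^k$, where $m\le 2^{k/\ln^\eps k}$. Then there is a function $f:\F_q^k\to[m]$ with $|f^{-1}(g)|=\ell_g$ for all $g$ and
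\[
r_f(k,t)\le \frac{2q}{q-1}\,t+C_q\sqrt t .
\]
\end{theorem}

The colouring theorem, proved in Section~\ref{sec:bounded}, is as follows.

\begin{theorem}\label{thm:ham}
There is an absolute constant $\rho_0$ such that, for $\rho\ge\rho_0$, $\eps>0$ and $k\ge k_1(q,\rho,\eps)$, the space $\F_q^k$ has a colouring with $\rho^5$ colours whose $\rho$-clusters have density at most $\exp(-k/\ln^\eps k)$.
\end{theorem}

As in~\cite{Lenz,Local}, the parity word will encode a colour.

\begin{lemma}\label{lem:pack}
Suppose that $\F_q^k$ has a colouring with $c$ colours whose $2t$-clusters have density at most $m^{-1}(qk)^{-2t}$. Then any $m$ positive integers with sum $q^k$ are the preimage sizes of a function $f$ with $r_f(k,t)\le N_q(c+1,2t)$.
\end{lemma}

\begin{proof}
A ball of radius $2t$ has at most $(qk)^{2t}$ points. Hence there is a code $G\subseteq\F_q^k$ of minimum distance greater than $2t$ with $|G|\ge q^k(qk)^{-2t}$. Remove $G$ from every cluster and give it a new colour. Call what remains of a cluster a \emph{piece}. Each piece has at most $|G|/m$ points.

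Take $m$ bins whose capacities are the given integers, and place the pieces in them one at a time. The total free space is always at least $|G|$, so some bin can hold the next piece. Then fill the remaining space with the points of $G$. Let $f(x)$ be the bin containing $x$.

Distinct points of the same colour at distance at most $2t$ lie in the same piece. Thus $f(x)\ne f(y)$ implies that $d_H(x,y)>2t$ or that $x$ and $y$ have different colours. Encoding the colour by a code of distance $2t$ gives an $(f,t)$-FCC.
\end{proof}

The next lemma is a standard use of dual BCH codes.

\begin{lemma}\label{lem:short}
For large $r$, there is a $q$-ary code of length $r$ with $r^6$ words and minimum distance at least $\frac{q-1}{q}r-O_q(\sqrt r)$.
\end{lemma}

\begin{proof}
Let $n$ be a power of $q$. Consider the $n^{12}$ polynomials $g$ over $\F_n$ whose exponents are among the first $12$ positive integers coprime to $q$. Their degrees are at most $23$. By Weil's bound~\cite[Theorem~5.38]{LN}, the word $(\mathrm{Tr}_{\F_n/\F_q}\,g(y))_{y\in\F_n}$ has at most $n/q+22\sqrt n$ zeros when $g\ne0$.

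Write $r$ as a sum of powers of $q$, each used at most $q-1$ times. For each term $n\ge\sqrt r$, choose $r^6$ of these polynomials, and juxtapose the resulting words. Fill the remaining positions, of which there are fewer than $q\sqrt r$, with zeros. The errors $22\sqrt n$ sum to $O_q(\sqrt r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:ham} with $\rho=\max(\rho_0,2t)$ and with $\eps/2$ in place of $\eps$. For large $k$,
\[
\exp(-k/\ln^{\eps/2}k)\le m^{-1}(qk)^{-2t}.
\]
Lemma~\ref{lem:pack} gives $f$ with $r_f(k,t)\le N_q(\rho^5+1,2t)$. Let $r=\lfloor\frac{2q}{q-1}t+C_q\sqrt t\rfloor$. If $C_q$ is large enough, the code of Lemma~\ref{lem:short} has distance at least $2t$ and more than $\rho^5$ words.
\end{proof}

\subsection{A Plotkin-type Converse}
Two classical results show that the leading term in Theorem~\ref{thm:main} is sharp.

Lebesgue's covering theorem~\cite[Ch.~IV]{HW} states that if an $n$-dimensional cube is covered by finitely many closed sets, none meeting two opposite facets, then some $n+1$ of them have a common point.

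For the second, let $X$ be uniform on $\F_q^k$. Obtain $X'$ by independently keeping each coordinate with probability $\theta$ and resampling it otherwise. The general hypercontractivity theorem~\cite[Ch.~10]{OD} gives, for $p>2$, $0\le\theta\le(p-1)^{-1}q^{2/p-1}$ and any set $A$ of density $a$,
\begin{equation}\label{eq:hyp}
\Pr[X\in A,\ X'\in A]\le a^{2-2/p}.
\end{equation}

\begin{theorem}\label{thm:conv}
Let $k\ge2$, and suppose that every preimage set of $f$ has density at most $\eta=k^{-192(1+\ln q)t}$. Then
\[
r_f(k,t)\ge\frac{q}{q-1}\bigl(2t-3\sqrt t\bigr).
\]
\end{theorem}

\begin{proof}
Put $n=\lceil\sqrt t\rceil$ and $w=\lfloor k/(2n)\rfloor$. Since $\eta\ge q^{-k}$, we have $k\ge2n$, so $w\ge k/(4n)$. Let $w\le d\le k/2$, and set
\[
\theta=1-\frac{qd}{(q-1)k},\qquad \nu=\frac1{4n(1+\ln q)}.
\]
Then $0\le\theta\le e^{-1/(4n)}$, so \eqref{eq:hyp} applies with $p=2+\nu$. Summing over the preimage sets gives $\Pr[f(X)=f(X')]\le\eta^{\nu/3}$. The distance $d_H(X,X')$ is binomial with mean $d$, and so equals $d$ with probability at least $1/(k+1)$. Hence a uniform pair at distance $d$ has equal values with probability at most $(k+1)\eta^{\nu/3}$. As $n^2\le4t$, this is at most $(k+1)k^{-4n}$.

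Choose uniformly a base point, $n$ disjoint ordered lists of $w$ coordinates, and a nonzero increment for each listed coordinate. Map $v\in\{0,\dots,w\}^n$ to the base point with the first $v_i$ increments of the $i$th list added, for all $i$. This map is isometric, and each pair of grid points becomes a uniform pair at its distance. There are at most $k^{2n}$ pairs, and $k^{2n}(k+1)k^{-4n}<1$. So, for some choice, no two grid points at distance at least $w$ have the same value.

For each value, take the union of the closed unit cubes centred at the grid points with that value. These sets cover $[0,w]^n$, and none meets two opposite facets. Lebesgue's theorem gives $n+1$ messages with distinct values and pairwise distances at most $n$. Their parity words have pairwise distances at least $2t+1-n$. Plotkin's count yields
\[
r_f(k,t)\ge\frac{q}{q-1}\cdot\frac{n}{n+1}(2t+1-n),
\]
and the claim follows from $\sqrt t\le n\le\sqrt t+1$.
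\end{proof}

\subsection{Comparison with Monomial Mappings}
\begin{example}
Let $q=2$, $k=a^2$ and $\ell=(2^k-1)/(2^a-1)$. The monomial $f(x)=x^\ell$ on $\F_{2^k}$ has $2^a$ values, with preimage sizes $1,\ell,\dots,\ell$. For $u\ne0$, the equation $f(x+u)=f(x)$ has $\ell-1$ solutions.

Fix $t$, let $k$ be large, and let $v$ be the size of a ball of radius $t$. A random such ball contains on average at most $v+v^2(\ell-1)2^{-k}\le2v$ ordered pairs with equal values. By the Cauchy--Schwarz inequality, some ball contains at least $v/2$ values, and these need distinct parity words. Thus $r_f(k,t)\ge t\log_2k-O_t(1)$.

By Theorems~\ref{thm:main} and~\ref{thm:conv}, the least redundancy of a function with the same preimage sizes is $4t+O(\sqrt t)$.
\end{example}

\section{Colourings from Random Centres}\label{sec:random}
In this section $V$ is a finite connected graph whose closed neighbourhoods have at most $\Delta\ge2$ vertices. A ball of radius $R$ then has at most $\Delta^R$ vertices. Give $\Omega=V\times[0,1]$ the product $\mu$ of counting and Lebesgue measure.

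\begin{definition}
A \emph{centre system} at scale $\rho$, with parameters $\alpha\in(0,1]$ and $\kappa>0$, consists of measurable sets $A_x\subseteq B_x\subseteq\Omega$, for $x\in V$, such that
\begin{itemize}
\item[(a)] $\mu(A_x)\ge\alpha$ and $\mu(B_x)\le1$;
\item[(b)] $A_x\subseteq B_y$ whenever $d(x,y)\le\rho$;
\item[(c)] $\mu(B_x\cap B_y)\le e^{-\kappa d(x,y)}$.
\end{itemize}
Its \emph{cells} are the sets $\{x:\omega\in A_x\}$, for $\omega\in\Omega$. A subset of $V$ is \emph{scattered} if each of its $\rho$-clusters lies in a cell.
\end{definition}

Fix a centre system and put
\[
\gamma=\alpha/10,\qquad L=\max\{\rho,\lceil\kappa^{-1}\ln(100/\alpha)\rceil\}.
\]
Call $X=(x_1,\dots,x_w)$ \emph{spread} if $d(x_a,x_b)\ge L|a-b|$ for all $a,b$.

\begin{lemma}\label{lem:poisson}
There is a random scattered set $P$ such that $\E\,e^{-|P\cap X|}\le e^{-\gamma w}$ for every spread sequence $X$ of length $w$.
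\end{lemma}

\begin{proof}
Let $\Pi$ be a Poisson process on $\Omega$ with intensity $\mu$. Put $x$ in $P$ if $\Pi\cap B_x$ is a single point $\omega_x$ and $\omega_x\in A_x$. If $x,y\in P$ and $d(x,y)\le\rho$, then $\omega_x=\omega_y$ by (b). So $P$ is scattered.

Fix $X$ and write $A_a,B_a$ for $A_{x_a},B_{x_a}$. Let $n(\omega)$ be the number of $a$ with $\omega\in B_a$. Put $\Sigma=\{\omega:n(\omega)\ge2\}$ and $M=\sum_{\omega\in\Pi\cap\Sigma}n(\omega)$. By (c),
\begin{equation}\label{eq:overlap}
\mu(B_a\cap B_b)\le(\alpha/100)^{|a-b|}.
\end{equation}
If $a<b$ are the first and last indices whose sets contain $\omega$, then $n(\omega)\le b-a+1$. Therefore
\begin{align*}
\ln\E\,e^M&=\int_\Sigma(e^{n(\omega)}-1)\,d\mu\\
&\le\sum_{a<b}e^{b-a+1}100^{a-b}\le0.08\,w.
\end{align*}

Condition on $\Pi\cap\Sigma$. At least $w-M$ indices $a$ satisfy $\Pi\cap\Sigma\cap B_a=\emptyset$. The sets $B_a\setminus\Sigma$ are disjoint, and $\mu(B_a\cap\Sigma)\le\alpha/2$ by \eqref{eq:overlap}. For these indices, the events $x_a\in P$ are therefore independent, with probabilities
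\[
\mu(A_a\setminus\Sigma)\,e^{-\mu(B_a\setminus\Sigma)}\ge\alpha/(2e).
\]
With $p=(1-e^{-1})\alpha/(2e)$, Jensen's inequality gives
\[
\E\,e^{-|P\cap X|}\le\E\,e^{-p(w-M)}\le e^{-pw}(\E\,e^M)^p\le e^{-0.92pw}.
\]
Finally, $0.92p\ge\gamma$.
\end{proof}

For $i\ge0$, put $R_i=i\,2^{i+1}L$.

\begin{lemma}\label{lem:shatter}
Let $U\subseteq V$ lie in a ball of radius $R$, let $i\ge0$, and let $J$ be an integer with
\begin{equation}\label{eq:J}
J>2\gamma^{-1}\bigl(2^{-i}R+i(i+1)L\bigr)\ln\Delta .
\end{equation}
There are scattered sets $P_1,\dots,P_J$ with the following property. If $U'$ is the set of points of $U$ lying in fewer than $\gamma J/2$ of them, then every $\rho$-cluster of $U'$ has diameter less than $R_i$. In particular, $U'$ is empty if $i=0$.
\end{lemma}

\begin{proof}
We first find a small family of spread sequences that detects every large cluster. The only \emph{$0$-chain at $x$} is $(x)$. A \emph{$(j+1)$-chain at $x$} is a $j$-chain at $x$ followed by a $j$-chain at some $y$ with $d(x,y)>R_{j+1}-\rho$, such that all its points are within distance $R_{j+1}$ of $x$.

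A $j$-chain at $x$ starts at $x$ and has $2^j$ points. Points in different halves of a $(j+1)$-chain are at distance greater than
\[
R_{j+1}-\rho-2R_j=2^{j+2}L-\rho\ge2^{j+1}L .
\]
By induction, every chain is spread. If $N_j$ is the largest number of $j$-chains at a point, then $N_0=1$ and $N_{j+1}\le N_j^2\Delta^{R_{j+1}}$. Hence $N_j\le\Delta^{2^jj(j+1)L}$.

We claim that a $\rho$-connected set containing $x$ and a point at distance greater than $R_j-\rho$ from $x$ contains a $j$-chain at $x$. This is clear for $j=0$. For $j+1$, walk from $x$ inside the set with steps of length at most $\rho$, and stop at the first $y$ with $d(x,y)>R_{j+1}-\rho$. The visited points form a $\rho$-connected set within distance $R_{j+1}$ of $x$. By induction, this smaller set contains a $j$-chain at $x$ and one at $y$. The claim follows.

Now take $J$ independent samples from Lemma~\ref{lem:poisson}. If an $i$-chain $X$ lies in $U'$, then $\sum_j|P_j\cap X|<\gamma J2^{i-1}$. By Markov's inequality, this has probability at most $\exp(-\gamma J2^{i-1})$. At most $\Delta^RN_i$ such chains start in $U$. By \eqref{eq:J}, with positive probability $U'$ contains no $i$-chain. The claim then bounds its clusters.
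\end{proof}

\begin{corollary}\label{cor:polylog}
If $V$ has diameter at most $2^h$, where $h\ge1$ is an integer, then $V$ has a colouring with $O(\alpha^{-1}Lh^3\ln\Delta)$ colours in which every $\rho$-cluster lies in a cell.
\end{corollary}

\begin{proof}
Use stages $i=h-1,\dots,0$. Before stage $i$, each $\rho$-cluster $U$ of the uncoloured set has diameter at most $R_{i+1}$. Apply Lemma~\ref{lem:shatter} separately to each $U$, with $R=R_{i+1}$ and a common $J=O(\alpha^{-1}Lh^2\ln\Delta)$. Give each $x\in U\setminus U'$ a colour $(i,j)$ with $x\in P_j$.

After stage $0$, every point is coloured. Distinct sets $U$ at one stage are more than $\rho$ apart. So a monochromatic $\rho$-connected set lies in one $U$ and one of its sets $P_j$, and hence in a cell.
\end{proof}

\subsection{Random Centres in the Integer Lattice}
\begin{lemma}\label{lem:lat}
For all $n$ and $\rho$, the lattice $\Z^n$ has a colouring with $O(\rho^2\ln^4(2n\rho))$ colours whose $\rho$-clusters have width $O(\rho\ln 2n)$. The implied constants are absolute.
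\end{lemma}

\begin{proof}
Put $\theta=e^{-1/\rho}$, $D=\lceil\rho\ln4n\rceil$ and $N=4(D+\rho)+1$. Let
\[
K(u)=\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^n\theta^{\|u\|_1},
\]
a probability distribution on $\Z^n$. On the torus $V=(\Z/N\Z)^n$, define
\begin{align*}
A_x&=\{(x+u,\tau):\|u\|_\infty\le D,\ \tau\le K(u)/e\},\\
B_x&=\{(x+u,\tau):\|u\|_\infty\le D+\rho,\ \tau\le K(u)\}.
\end{align*}
The mass of $K$ outside $[-D,D]^n$ is at most $n\theta^D\le1/4$, so (a) holds with $\alpha=1/4$. Property (b) holds because $K(u+v)\ge K(u)/e$ for $\|v\|_1\le\rho$.

For (c), let $v\in\Z^n$ be the shortest representative of $x-y$. If $x+u=y+u'$ on the torus and $\|u\|_\infty,\|u'\|_\infty\le D+\rho$, then $u'=u+v$, by the choice of $N$. Thus
\begin{align*}
\mu(B_x\cap B_y)&\le\sum_u\sqrt{K(u)K(u+v)}\\
&=\prod_i\theta^{|v_i|/2}\Bigl(1+|v_i|\frac{1-\theta}{1+\theta}\Bigr)\\
&\le\Bigl(\cosh\frac1{2\rho}\Bigr)^{-\|v\|_1}.
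\end{align*}
So we may take $\kappa=1/(12\rho^2)$, and $L=O(\rho^2)$.

Apply Corollary~\ref{cor:polylog} with $\Delta=2n+1$ and $h=O(\ln(2n\rho))$, and extend the colouring periodically to $\Z^n$. Each cell lies in a box of width $2D$. The lifts of this box are more than $\rho$ apart, so each $\rho$-cluster lies in one lift.
\end{proof}

\subsection{Random Centres in the Hamming Space}\label{sec:hamcentres}
Let $V=\F_q^n$ and $\beta>0$. Put $Z=e^\beta+q-1$, $\pi=e^\beta/Z$, $a(x,z)=n-d_H(x,z)$ and $K_x(z)=e^{\beta a(x,z)}Z^{-n}$. Define
\begin{align*}
A_x&=\{(z,\tau):a(x,z)\ge\lfloor\pi n\rfloor,\ \tau\le e^{-\beta\rho}K_x(z)\},\\
B_x&=\{(z,\tau):\tau\le K_x(z)\}.
\end{align*}
Under $K_x$, the variable $a(x,z)$ is binomial with mean $\pi n$, so it is at least $\lfloor\pi n\rfloor$ with probability at least $1/2$. Moreover, $K_x\le e^{\beta d_H(x,y)}K_y$ and
\[
\sum_z\sqrt{K_x(z)K_y(z)}=\Bigl(1-\frac{(e^{\beta/2}-1)^2}{Z}\Bigr)^{d_H(x,y)}.
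\]
We therefore have a centre system at scale $\rho$ with
\begin{equation}\label{eq:hampar}
\alpha=e^{-\beta\rho}/2,\qquad\kappa=(e^{\beta/2}-1)^2/Z.
\end{equation}
Its cells lie in Hamming balls of radius $n-\lfloor\pi n\rfloor$.

\begin{corollary}\label{cor:loglog}
Fix $q$, $t$ and $\delta>0$, and let $k$ be large. Any $m\le q^{(1-\delta)k}$ positive integers with sum $q^k$ are the preimage sizes of a function with redundancy $O_{q,t,\delta}(\ln\ln k)$.
\end{corollary}

\begin{proof}
Take $n=k$, $\rho=2t$ and a constant $\beta$ so large that cells have at most $q^{\delta k/2}$ points. Corollary~\ref{cor:polylog} uses $c=O(\ln^4k)$ colours. Apply Lemma~\ref{lem:pack}, and note that $N_q(c+1,2t)\le2t\lceil\log_q(c+1)\rceil$ by repetition.
\end{proof}

\section{Colourings with a Bounded Number of Colours}\label{sec:bounded}
In this section we trade scale for colours. Given many copies of a coloured space, we first select a colour that occurs in some copy. We then select a copy that stays close to that colour. Both selections are made in auxiliary lattices, whose dimensions depend only on the scale and the number of colours.

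\begin{lemma}\label{lem:step}
For every integer $A\ge1$ there is $\rho(A)$ such that the following holds for $\rho\ge\rho(A)$ and $T=\rho^{A+2}$. Let $Y$ be a connected graph with a colouring $\phi$ using at most $\rho^A$ colours. Then $Y^T$ has a colouring with $\rho^5$ colours in which every $\rho$-cluster has a coordinate projection lying within distance $\rho^2$ of a single $\rho^2$-cluster of $\phi$.
\end{lemma}

\begin{proof}
Put $c=\rho^A$. By Lemma~\ref{lem:lat}, choose a colouring $\psi_1$ of $\Z^c$ with $c_1$ colours and $2\rho$-clusters of width at most $D_1$. Choose also a colouring $\psi_2$ of $\Z^T$ with $c_2$ colours and $\rho$-clusters of width at most $D_2$. Here $c_1,c_2=O_A(\rho^2\ln^4\rho)$ and $D_1,D_2=O_A(\rho\ln\rho)$. For large $\rho$,
\[
c_1c_2\le\rho^5,\qquad D_1<\rho^2,\qquad\rho+2D_2\le\rho^2.
\]

For $y=(y_1,\dots,y_T)$, define the histogram $h(y)\in\Z^c$ by
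\[
h_j(y)=|\{i:\phi(y_i)=j\}|.
\]
Then $\|h(y)-h(y')\|_1\le2d(y,y')$. In each $2\rho$-cluster of $\psi_1$ that contains a histogram, fix one, together with an index $j$ at which its entry is at least $T/c=\rho^2$. Since $D_1<\rho^2$, the $j$th entry is positive throughout that cluster.

Let $j(y)$ be the index attached to the cluster of $h(y)$, and put
\[
v(y)=\bigl(d(y_i,\phi^{-1}(j(y)))\bigr)_{i\in[T]}\in\Z^T.
\]
At least one entry of $v(y)$ is zero. Give $y$ the colour
\[
\bigl(\psi_1(h(y)),\ \psi_2(v(y))\bigr).
\]

Let $W$ be a $\rho$-cluster of this colouring. By (F1), $h(W)$ lies in one $2\rho$-cluster of $\psi_1$, so $j(y)$ has a constant value $j$ on $W$. Hence $\|v(y)-v(y')\|_1\le d(y,y')$ for $y,y'\in W$. By (F1) again, $v(W)$ has width at most $D_2$.

Choose $y^*\in W$ and $i$ with $v_i(y^*)=0$. Then $d(y_i,\phi^{-1}(j))\le D_2$ for all $y\in W$. Fact (F2), applied to the $i$th projection of $W$, completes the proof.
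\end{proof}

\subsection{Bounded Colourings of the Integer Lattice}
Lemma~\ref{lem:step} confines only one of the $T$ copies. For the lattice this is enough, because we can arrange that every copy determines the point approximately, while a unit step changes only one copy.

\begin{theorem}\label{thm:lattice}
There is an absolute constant $\rho_0$ such that, for all $\rho\ge\rho_0$ and $n\ge1$, the lattice $\Z^n$ has a colouring with $\rho^5$ colours whose $\rho$-clusters have width at most $(\rho\log_22n)^{44}$.
\end{theorem}

\begin{proof}
Take $\rho_0\ge\max(3,\rho(14))$ sufficiently large. Suppose that $\sigma\ge\rho_0$ and that $\Z^n$ has a colouring with at most $\sigma^{14}$ colours whose $\sigma^2$-clusters have width at most $D$, where $D\ge1$. With $T=\sigma^{16}$, map $x\in\Z^n$ to $(y_1,\dots,y_T)\in(\Z^n)^T$, where
\[
y_i=\Bigl(\Bigl\lfloor\frac{x_1+i}{T}\Bigr\rfloor,\dots,\Bigl\lfloor\frac{x_n+i}{T}\Bigr\rfloor\Bigr).
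\]
A unit step in $x$ changes exactly one $y_i$, by a unit step. So this map does not increase distances.

Pull back the colouring of Lemma~\ref{lem:step}. On each $\sigma$-cluster, some $y_i$ ranges over a set of width at most $D+2\sigma^2$. We obtain a colouring of $\Z^n$ with $\sigma^5$ colours whose $\sigma$-clusters have width at most
\begin{equation}\label{eq:width}
T(D+2\sigma^2+1)\le\sigma^{19}D .
\end{equation}

Now put $\lambda=\log_22n$ and $\sigma_i=\rho^{2^i}$. Let $s\ge1$ be the least index with $\sigma_s\ge\lambda$. Then $\sigma_s\le(\rho\lambda)^2$. Since $\rho_0$ is large, Lemma~\ref{lem:lat} at scale $\sigma_s$ gives at most $\sigma_s^7=\sigma_{s-1}^{14}$ colours and width at most $\sigma_s^3$.

Apply the preceding construction with $\sigma=\sigma_{s-1},\dots,\sigma_0$ in turn. This is possible because $\sigma_i^5\le\sigma_{i-1}^{14}$. The final colouring has $\rho^5$ colours. By \eqref{eq:width}, its $\rho$-clusters have width at most
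\[
\sigma_s^3\prod_{i<s}\sigma_i^{19}\le\sigma_s^{22}\le(\rho\lambda)^{44}.\qedhere
\]
\end{proof}

In~\cite{DS}, $\rho\text{-}\!\dim X$ is one less than the least number of colours for which the $\rho$-clusters of $X$ can be made uniformly bounded. Clusters only shrink when the scale decreases, so we obtain the following answer to~\cite[Question~3.9]{DS}.

\begin{corollary}
For all $\rho$ and $n$, we have $\rho\text{-}\!\dim\Z^n<\max(\rho,\rho_0)^5$. In particular, $2\text{-}\!\dim\Z^n$ is bounded in $n$.
\end{corollary}

The diameters of the clusters cannot also be bounded in $n$: Panov and Moore showed that the infinite direct sum of copies of $\Z$ has infinite $2$-dimension~\cite[Theorem~3.8]{DS}.

\subsection{Bounded Colourings of the Hamming Space}
In the Hamming space, the copies are disjoint blocks of coordinates, and we must confine a constant fraction of them. We therefore select a set that contains many of the blocks. Its index is chosen one digit at a time, using Theorem~\ref{thm:lattice} for each digit.

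\begin{proof}[Proof of Theorem~\ref{thm:ham}]
Let $\rho_0$ be as in Theorem~\ref{thm:lattice}. We may assume $\eps\le1$. Let $\mathcal H(\rho,c)$ be the following statement: there is $\xi>0$ such that, for all large $k$, the space $\F_q^k$ has a colouring with at most $c$ colours whose $\rho$-clusters have density at most $\exp(-\xi k/\ln^\eps k)$. It suffices to prove $\mathcal H(\rho,\rho^5)$ for every $\eps$, since replacing $\eps$ by $\eps/2$ absorbs $\xi$.

Put $s=\lceil600/\eps\rceil$. Steps 1--3 prove $\mathcal H(\rho,\rho^{10s+5})$ for every $\rho\ge\rho_0$. In these steps $k\to\infty$, and implied constants may depend on $q$, $\rho$ and $\eps$. Set
\begin{gather*}
\lambda=\ln k,\quad H=\lceil\lambda^{\eps/2}\rceil,\quad b=\lceil\lambda^{\eps/100}\rceil,\quad Q=2880s,\\
N=(Q+1)^b,\qquad T=N^2,\qquad n=\lfloor k/T\rfloor .
\end{gather*}
Then $b^s\ge\lambda^6$ and $n=k^{1-o(1)}$.

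Theorem~\ref{thm:lattice} gives a colouring $\psi_1$ of $\Z^N$ at scale $2\rho$ and a colouring $\psi_2$ of $\Z^T$ at scale $\rho$. Their clusters have width at most some $D=O(b^{44})$. For large $k$,
\begin{equation}\label{eq:room}
ND\le T/Q,\qquad\rho+2D\le H.
\end{equation}

\emph{Step 1: a family of sets for one block.}
We construct sets $P_j\subseteq\F_q^n$, indexed by $j\in[b]^s$, such that
\begin{itemize}
\item[(i)] each point lies in at least $b^s/360$ of them;
\item[(ii)] their $H$-clusters have density $\exp(-\Omega(n/H^2))$.
\end{itemize}
Use the centre system of Section~\ref{sec:hamcentres} at scale $H$ with $\beta=1/H$. By \eqref{eq:hampar}, we may take $\alpha=1/6$, so that $\gamma=1/60$ and $L=O(H^2)=O(\lambda)$. Since $\pi-1/q=\Omega(1/H)$, Hoeffding's inequality shows that cells have density $\exp(-\Omega(n/H^2))$.

Apply Lemma~\ref{lem:shatter} with $U=\F_q^n$, $R=n$ and the largest $i$ with $R_i\le n/4$. Then $i=O(\lambda)$ and $2^{-i}n\le16(i+1)L$. The right-hand side of \eqref{eq:J} is thus $O(\lambda^4)$, so we may take $J=\lfloor b^s/2\rfloor$.

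Our family consists of the resulting $J$ sets and $b^s-J$ copies of $U'$. Every point lies in at least $\gamma J/2\ge b^s/360$ members. The clusters of $U'$ lie in balls of radius $n/4$, which have density at most $e^{-n/8}$. This proves (i) and (ii).

\emph{Step 2: selecting an index.}
Split the first $nT$ coordinates of $x$ into blocks $x^1,\dots,x^T$ of length $n$. For a word $u$ over $[b]$ of length at most $s$, let $p_i(u,x)$ be the fraction of the indices $j$ extending $u$ for which $x^i\in P_j$. Let $p(u,x)$ be its average over $i\in[T]$. Then $p(\emptyset,x)\ge1/360$. If $|u|<s$, then $p(u,x)$ is the average of $p(ua,x)$ over $a\in[b]$.

For $|u|<s$, define the \emph{type} of block $i$ to be
\[
\bigl(\lfloor Qp_i(ua,x)\rfloor\bigr)_{a\in[b]}\in\{0,\dots,Q\}^b .
\]
Let $h_u(x)\in\Z^N$ count the blocks of each type. The map $h_u$ multiplies distances by at most $2$. If $h_u(x)$ and $h_u(x')$ lie in the same $2\rho$-cluster of $\psi_1$, then \eqref{eq:room} gives, for every $a$,
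\begin{equation}\label{eq:close}
|p(ua,x)-p(ua,x')|\le\frac1Q+\frac{ND}{T}\le\frac2Q .
\end{equation}

For each $u$ and each cluster met by $h_u$, fix a message $x'$ mapped into that cluster and a digit $a$ maximising $p(ua,x')$. For every $x$ mapped into the same cluster, \eqref{eq:close} and its average over the digits give
\[
p(ua,x)\ge p(u,x')-2/Q\ge p(u,x)-4/Q .
\]

Start with $u_0(x)=\emptyset$. Obtain $u_{l+1}(x)$ from $u=u_l(x)$ by appending the digit attached to $u$ and the cluster of $h_u(x)$. The index $j(x)=u_s(x)$ satisfies
\[
p(j(x),x)\ge\frac1{360}-\frac{4s}{Q}=\frac1{720}.
\]
Thus at least $T/720$ blocks of $x$ lie in $P_{j(x)}$.

\emph{Step 3: confining the blocks.}
Put $v(x)=(d_H(x^i,P_{j(x)}))_{i\in[T]}$. The colour of $x$ consists of $\psi_1(h_{u_l(x)}(x))$ for $0\le l<s$, together with $\psi_2(v(x))$. There are at most $(2\rho)^{5s}\rho^5\le\rho^{10s+5}$ colours.

Let $W$ be a $\rho$-cluster. If $u_l$ is constant on $W$, then (F1) places $h_{u_l}(W)$ in one $2\rho$-cluster of $\psi_1$, so $u_{l+1}$ is constant on $W$. Hence $j(x)$ has a constant value $j$ on $W$. As in Lemma~\ref{lem:step}, $v(W)$ then has width at most $D$.

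Fix $x\in W$ and one of the at least $T/720$ indices $i$ with $x^i\in P_j$. By (F2) and \eqref{eq:room}, the projection of $W$ to block $i$ lies within distance $D$ of one $H$-cluster of $P_j$. By (ii), its density is at most
\[
(qn)^D\exp(-\Omega(n/H^2))=\exp(-\Omega(n/H^2)).
\]
Multiplying over these blocks, $W$ has density at most $\exp(-\Omega(k/H^2))$. Since $H^2=O(\ln^\eps k)$, this proves $\mathcal H(\rho,\rho^{10s+5})$.

\emph{Step 4: reducing to $\rho^5$ colours.}
We claim that $\mathcal H(\sigma^2,\sigma^A)$ implies $\mathcal H(\sigma,\sigma^5)$ for $\sigma\ge\rho(A)$. Apply Lemma~\ref{lem:step} to $Y=\F_q^{n'}$, where $n'=\lfloor k/\sigma^{A+2}\rfloor$, and ignore the leftover coordinates. Each $\sigma$-cluster has a projection of density at most
\[
(qn')^{\sigma^2}\exp(-\xi n'/\ln^\eps n').
\]
As $\sigma$ and $A$ are fixed, this is $\exp(-\Omega(k/\ln^\eps k))$, which proves the claim.

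Put $\sigma_i=\rho^{2^i}$ and $A=20s+10$, and choose $i$ with $\sigma_i\ge\rho(A)$. Steps 1--3 at scale $\sigma_i^2$ give $\mathcal H(\sigma_i^2,\sigma_i^A)$, and hence $\mathcal H(\sigma_i,\sigma_i^5)$. Applying the claim with $A=14$ at the scales $\sigma_{i-1},\dots,\sigma_0$ gives $\mathcal H(\rho,\rho^5)$.
\end{proof}

\section{Conclusion}
For fixed $q$, $t$ and $\eps$ and large $k$, we showed that any list of at most $2^{k/\ln^\eps k}$ preimage sizes is compatible with redundancy $\frac{2q}{q-1}t+O_q(\sqrt t)$. In this range, no lower bound that uses only the preimage sizes can tend to infinity with $k$. The leading term is optimal once all preimage sets have density at most $k^{-Ct}$. The underlying colouring theorem also shows that the $2$-dimension of $\Z^n$ is bounded in $n$.

The constants are large, and the proof gives no efficient way to evaluate the functions or their encoders. For functions with $q^{\delta k}$ preimage sets of equal size, where $0<\delta<1$, we obtained only the bound $O(\log\log k)$. Whether bounded redundancy is possible there remains open.

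\begin{thebibliography}{99}
\bibitem{Lenz} A. Lenz, R. Bitar, A. Wachter-Zeh, and E. Yaakobi, ``Function-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~9, pp.~5604--5618, 2023.
\bibitem{PR} R. Premlal and B. S. Rajan, ``On function-correcting codes,'' arXiv:2404.15135.
\bibitem{LS} H. Ly and E. Soljanin, ``On the redundancy of function-correcting codes over finite fields,'' arXiv:2504.14410.
\bibitem{Ge} G. Ge, Z. Xu, X. Zhang, and Y. Zhang, ``Optimal redundancy of function-correcting codes,'' arXiv:2502.16983.
\bibitem{Local} C. Rajput, B. S. Rajan, R. Freij-Hollanti, and C. Hollanti, ``Function-correcting codes for locally bounded functions,'' arXiv:2504.07804.
\bibitem{Part} C. Rajput, B. S. Rajan, R. Freij-Hollanti, and C. Hollanti, ``Function-correcting partition codes,'' arXiv:2601.06450.
\bibitem{Sys} C. Rajput, K. L. Jagatti, and B. S. Rajan, ``On optimal encodings and systematicity in function-correcting codes,'' arXiv:2610.09011.
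\bibitem{JR} K. L. Jagatti and B. S. Rajan, ``Plotkin-type bound on function-correcting codes for monomial mappings,'' arXiv:2610.04546.
\bibitem{DS} A. Dranishnikov and M. Sapir, ``On the dimension growth of groups,'' arXiv:1008.3868. Numbering follows the revised arXiv version.
\bibitem{LinialSaks} N. Linial and M. Saks, ``Low diameter graph decompositions,'' \emph{Combinatorica}, vol.~13, pp.~441--454, 1993.
\bibitem{MPX} G. L. Miller, R. Peng, and S. C. Xu, ``Parallel graph decompositions using random shifts,'' in \emph{Proc. ACM SPAA}, 2013.
\bibitem{KT} J. Kleinberg and \'E. Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{J. ACM}, vol.~49, pp.~616--639, 2002.
\bibitem{Beck} J. Beck, ``An algorithmic approach to the Lov\'asz local lemma. I,'' \emph{Random Structures Algorithms}, vol.~2, pp.~343--365, 1991.
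\bibitem{CV} R. Cole and U. Vishkin, ``Deterministic coin tossing with applications to optimal parallel list ranking,'' \emph{Inform. Control}, vol.~70, pp.~32--53, 1986.
\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.
\bibitem{HW} W. Hurewicz and H. Wallman, \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
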